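\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Variance Trap Reversed: Worst-Case Noise Amplification in\\
Jacobian-Free Root Finding at Every Obtuse Angle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacobian-free updates have been recommended for stochastic root finding because noisy
Jacobians amplify variance. We show that, in the worst case, the opposite happens once the
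field may turn increments by more than a right angle. Consider $L$-Lipschitz $C^1$ maps in
arbitrary dimension with
$\ip{\Delta H}{\Delta\alpha}\ge\mu|\Delta\alpha|^2-c|\Delta H||\Delta\alpha|$, observed with
fresh noise of variance $\sigma^2$ at each query. For $c=0$, root-mean-square error
$\epsilon$ costs $O(\sigma^2/(\mu^2\epsilon^2))$ samples as $\epsilon\to0$, whatever the
condition number $\kappa=L/\mu$. For every $c\in(0,1)$ and large $\kappa$, we prove that every
Jacobian-free algorithm needs $\kappa^{\Omega(c^2)}$ times as many, even when the noise is
additive Gaussian and the limit ODE is globally exponentially stable. Unbiased
Jacobian--vector samples of bounded variance remove this factor. The optimal exponent of
$\kappa$ is $\Theta(1/\sqrt{1-c^2})$ for $c\ge1/2$ and tends to zero as $c\to0$; its exact
order near zero remains open. For $\mu=0$, the $\widetilde O(\epsilon^{-2})$ complexity of
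making a monotone residual small is unattainable from residual samples for every $c>0$. The
lower bounds already hold for root-finding bilevel problems with a quadratic lower level.
\end{abstract}

\section{Introduction}

Tuning a hyperparameter to meet a target, such as an entropy level or a KL budget, means
solving an equation through a trained model. \citet{li2026} call this root-finding bilevel
optimization (RF-BO):
\begin{equation}\label{eq:rfbo}
\text{find }\alpha^*\in\R^d\text{ with }H(\alpha^*)=0,\qquad
H(\alpha)=h(\alpha,\theta^*(\alpha)),\qquad
\theta^*(\alpha)=\arg\min_{\theta\in\Theta}R(\alpha,\theta).
\end{equation}
They argue that descent on $|H|^2$ falls into a \emph{Variance Trap}, because it multiplies
the residual by a noisy implicit Jacobian. They propose to step along the residual itself,
whose variance does not depend on the conditioning of $H$. They also ask whether such
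Jacobian-free updates can cope with non-monotone, rotational fields, and examine this
experimentally.

\paragraph{The Variance Trap as a complexity question.}
The variance of one update does not determine the cost of solving the problem. If $H$ is
$\mu$-strongly monotone and the noise has variance $\sigma^2$, the Robbins--Monro iteration
reaches error $\epsilon$ with $O(N_0)$ samples as $\epsilon\to0$, where
\[
N_0=\frac{\sigma^2}{\mu^2\epsilon^2}.
\]
The condition number $\kappa=L/\mu$ affects only lower-order terms. We say that an oracle
suffers a variance trap if \emph{every} algorithm using it must multiply $N_0$ by a power of
$\kappa$. The question is whether such a trap exists, where it begins, and whether Jacobians
cause it or cure it.

\paragraph{Our approach: a small relative defect in monotonicity.}
For $c\in[0,1)$, we study $L$-Lipschitz fields whose increments between any two points satisfy
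\begin{equation}\label{eq:class}
\ip{\Delta H}{\Delta\alpha}\ \ge\ \mu|\Delta\alpha|^2-c\,|\Delta H|\,|\Delta\alpha| .
\end{equation}
Such a field turns increments by at most $90^\circ+\arcsin c$. It has a unique root, and the
residual controls the distance to that root almost as well as under strong monotonicity:
$|\alpha-\alpha^*|\le2|H(\alpha)|/\mu$. Testing a candidate through its residual is therefore
as cheap as when $c=0$. Finding one turns out to be much more expensive.

We prove three things. \textbf{First}, Jacobian-free algorithms suffer a variance trap at
every obtuse angle. For $c>0$ and large $\kappa$ they need $\kappa^{\Omega(c^2)}N_0$ samples in
the worst case, even for smooth fields with a globally exponentially stable ODE and additive
Gaussian noise (Theorem~\ref{thm:main}). \textbf{Second}, noisy Jacobians escape the trap. With
unbiased Jacobian--vector samples of any bounded variance, the leading term is at most $22N_0$
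for every $c<1$ (Theorem~\ref{thm:jac}). \textbf{Third}, we bound the size of the trap from
both sides. Its exponent has order $1/\sqrt{1-c^2}$ for $c\ge1/2$ and vanishes as $c\to0$
(Theorems~\ref{thm:wide} and~\ref{thm:upper}). Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering\small
\caption{Worst-case number of samples divided by $N_0$, as $\epsilon\to0$, for large $\kappa$
and unrestricted dimension. Here $\bar c=\sqrt{1-c^2}$, and factors depending only on $c$ are
omitted in the two middle rows.}
\label{tab}
\medskip
\begin{tabular}{llcc}
\toprule
Field & Oracle & Lower bound & Upper bound\\
\midrule
$c=0$ (classical) & residual & & $4$\\
$0<c\le1/4$ & residual & $\kappa^{\Omega(c^2)}$ & $\kappa^{O(\ln\ln(1/c)/\ln(1/c))}$\\
$1/4<c<1$ & residual & $\kappa^{\Omega(1/\bar c)}$ & $\kappa^{13/\bar c}$\\
$0\le c<1$ & residual and noisy Jacobian & & $22$\\
\bottomrule
\end{tabular}
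\end{table}

\section{Related Work}

For Lipschitz monotone fields, noise is amplified only by logarithms. Building on the
recursive regularization of \citet{allenzhu2018}, \citet{chenluo2024} reach residual $\epsilon$
with $\widetilde O(LD/\epsilon+\sigma^2/\epsilon^2)$ samples, where $D$ is the initial distance
to a root. \citet{yoon2026} reduce the logarithmic factor under samplewise assumptions.
\citet{foster2019} show by noisy binary search that one logarithm is necessary, already for
convex gradients. Their construction is the closest antecedent of Theorem~\ref{thm:main}. We
show that an arbitrarily small defect $c$ lets such logarithms multiply.

Beyond monotonicity, most positive results assume cohypomonotonicity,
$\ip{\Delta H}{\Delta\alpha}\ge-\rho|\Delta H|^2$ with $\rho<1/L$, or its one-point version
\citep{alacaoglu2024}. For small $\rho L$, \citet{chenluo2024} retain a near-optimal noise
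term. That condition permits an appreciably obtuse angle only for increments with
$|\Delta H|$ comparable to $L|\Delta\alpha|$, whereas \eqref{eq:class} permits it at every
scale. Lower bounds above $\epsilon^{-2}$ are known for general nonconvex gradients
\citep{arjevani2023}, which obey no angle restriction. \citet{derezinski2026} separate
algorithms with and without the transpose for noiseless linear systems. We know of no earlier
polynomial lower bound on noise amplification for fields that are arbitrarily close to
monotone in the sense of \eqref{eq:class}.

Analyses of two-time-scale stochastic approximation concern particular recursions
\citep{li2026,sarkar2026}, while our lower bounds cover all algorithms. The stated stability
assumption of \citet{li2026} is global asymptotic stability of $\dot\alpha=-H(\alpha)$, which
the fields of Theorem~\ref{thm:main} satisfy. Their proofs use the stronger inequality
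$\ip{H(\alpha)}{\alpha-\alpha^*}\ge\mu|\alpha-\alpha^*|^2$, under which there is no trap
(Appendix~\ref{app:setup}).

Several of our tools are borrowed. We apply the spectral adversary method of quantum query
complexity \citep{barnum2003} to Hellinger affinities, with the ordered-search matrix of
\citet{hoyer2002} and a composition in the style of \citet{hoyer2007}. Nested binary search
appears in lower bounds for Tarski fixed points \citep{etessami2020,phillips2026}.
Theorem~\ref{thm:wide} combines potential theory for Krylov methods \citep{driscoll1998} with
an information recursion in the spirit of \citet{simchowitz2018}. The upper bounds use the
classical method of continuity, the hybrid proximal extragradient step of
\citet{solodov1999}, recursive regularization, and the integration of derivative samples along
segments \citep{arjevani2020}.

\section{Nearly Monotone Fields: Formulation and Jacobian-Free Dynamics}

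\subsection{Problem Formulation}

Let $\cH(c,\mu,L)$ be the set of $L$-Lipschitz $C^1$ maps $H:\R^d\to\R^d$, for any $d$, that
satisfy \eqref{eq:class}. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the
$\ell_1$ norm, and $\|X\|=(\E|X|^2)^{1/2}$ for a random vector $X$. We put
$\bar c=\sqrt{1-c^2}$. The letter $C$ denotes universal constants and $C_c$ denotes constants
that depend only on $c$.

A \emph{Jacobian-free algorithm} makes $T$ adaptive queries, receives a noisy value of $H$ at
each, and outputs a point $\hat\alpha$. It may be randomized, knows all parameters, and has
unlimited memory and computation. In particular, it may form finite differences.

\subsection{Jacobian-Free Update Rules}

Our basic solver removes a regularizer $\lambda\alpha$ in small steps. Put $\lambda^{(0)}=0$,
$\lambda^{(1)}=\mu/10$ and $\lambda^{(j+1)}=\lambda^{(j)}/(1-\bar c/4)$ for $j\ge1$.
Algorithm~\ref{alg} halves the residual of $H(x)+\lambda^{(j)}x=w$, and repeated calls with
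$j=0$ and $w=0$ find the root. For small $c$, Lemma~\ref{lem:long} provides much longer steps.

\begin{algorithm}[ht]
\caption{$\textsc{Halve}(j,w,x,\tau)$, for an input with $\|H(x)+\lambda^{(j)}x-w\|\le2\tau$}
\label{alg}
\begin{algorithmic}[1]
\IF{$\lambda^{(j)}\ge4L$}
\STATE Average samples to get $\widehat H$ with $\|\widehat H-H(x)\|\le\tau/3$
\STATE $x\leftarrow(w-\widehat H)/\lambda^{(j)}$
\ELSE
\STATE $w'\leftarrow w+(\lambda^{(j+1)}-\lambda^{(j)})x$
\STATE \textbf{for} $\tau'=\tau,\ \tau/2,\ \tau/4$ \textbf{do}
 $x\leftarrow\textsc{Halve}(j+1,w',x,\tau')$
\ENDIF
\STATE \textbf{return} $x$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis: How the Trap Forms}

A scalar monotone field can hide its root in one of $B$ cells and reveal only the side on
which it lies. Finding the cell takes about $\ln B$ readings of a noisy sign. Now let that sign
be visible only when a second, much stiffer coordinate has found its own root, whose position
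is new for each cell of the first coordinate. Then each reading costs a whole search.

The gate that hides the sign breaks monotonicity. However, we make it a function of the
\emph{residual} of the second coordinate, which is larger by a factor of order $1/c$. The
violation is then at most $c|\Delta H||\Delta\alpha|$. The larger residual is easier to read by
a factor of order $1/c^2$, so each level of nesting multiplies the cost by about $c^2\ln B$ and
multiplies $\kappa$ by a power of $B$. The violations do not accumulate over the levels. Taking
$\ln B$ to be a large multiple of $1/c^2$ gives the factor $\kappa^{\Omega(c^2)}$.

\section{Applications to the RF-BO Framework}
\label{sec:rfbo}

\textbf{Lower bounds.} Given $H$, take $\Theta=\R^d$,
$R(\alpha,\theta)=\frac12|\theta-H(\alpha)|^2$ and $h(\alpha,\theta)=\theta$ in
\eqref{eq:rfbo}. The lower level is a perfectly conditioned quadratic, and $h$ is known
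exactly. A noisy sample of $\nabla_\theta R=\theta-H(\alpha)$ is equivalent to a noisy sample
of $H(\alpha)$. Theorems~\ref{thm:main} and~\ref{thm:wide} therefore apply to every RF-BO
method that samples only $h$ and $\nabla_\theta R$, on any number of time scales. In this
example $DH$ is exactly the implicit Jacobian $\nabla_\alpha\theta^*$, and
Theorem~\ref{thm:jac} shows that noisy samples of it remove the trap.

\textbf{Upper bounds.} Suppose that $\Theta$ is compact and convex, $R(\alpha,\cdot)$ is
$\mu_R$-strongly convex, and its unbiased gradient samples have second moment at most $G^2$.
Suppose also that $h$ is $L_h$-Lipschitz in $\theta$ and has unbiased samples of variance at
most $\sigma_h^2$. After $n$ steps, projected stochastic gradient descent has mean squared error
at most $4G^2/(\mu_R^2n)$ \citep[Lemma~1]{rakhlin2012}. Averaging $n$ samples of $h$ at its
output estimates $H(\alpha)$ with mean squared error at most $V/n$, where
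$V=\sigma_h^2+4L_h^2G^2/\mu_R^2$. The proof of Theorem~\ref{thm:upper} uses only this kind of
guarantee and allows bias. So whenever the reduced map $H$ satisfies
Assumption~\ref{as:field}, that theorem holds for \eqref{eq:rfbo} with $V$ in place of
$\sigma^2$.

\section{Theoretical Analysis}

\subsection{Assumptions}

\begin{assumption}[Field]\label{as:field}
$H\in\cH(c,\mu,L)$ with $0<\mu\le L$, and its root satisfies $|\alpha^*|\le D$.
\end{assumption}

\begin{assumption}[Residual oracle]\label{as:res}
A query at $\alpha$ returns $H(\alpha)+\xi$, where, conditionally on the past, $\E\xi=0$ and
$\E|\xi|^2\le\sigma^2$. A sample cannot be reused at a second point. The \emph{Gaussian oracle}
is the case of independent $\xi\sim\mathcal N(0,\sigma^2I/d)$ with $\sigma>0$.
\end{assumption}

\begin{assumption}[Jacobian oracle, for Theorem~\ref{thm:jac} only]\label{as:jac}
A query at $(\alpha,v)$ returns a vector with conditional mean $DH(\alpha)v$ and conditional
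second moment at most $L_J^2|v|^2$.
\end{assumption}

\subsection{Variance Comparison}

\begin{theorem}[A variance trap at every obtuse angle]\label{thm:main}
Let $c\in(0,1)$, $\kappa\ge C_c$ and $0<\epsilon\le D/C_c$. There is a finite family of
$C^\infty$ fields satisfying Assumption~\ref{as:field}, in a dimension $d\le\kappa$, with the
following properties.
\begin{enumerate}
\item[(a)] Under the Gaussian oracle, every Jacobian-free algorithm that achieves
$\|\hat\alpha-\alpha^*\|\le\epsilon$ on the whole family uses
\[
T\ \ge\ C_c^{-1}\,\kappa^{c_1c^2}\,\frac{\sigma^2}{\mu^2\epsilon^2}
\]
queries, where $c_1=10^{-7}$.
\item[(b)] For every field in the family, all solutions of $\dot\alpha=-H(\alpha)$ satisfy
$|\alpha(t)-\alpha^*|_1\le2e^{-\mu t/2}|\alpha(0)-\alpha^*|_1$.
\end{enumerate}
\end{theorem}

In the upper bounds, $0<\epsilon\le D$ and $J=\lceil\log_2(2\kappa D/\epsilon)\rceil$.

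\begin{theorem}[Noisy Jacobians escape the trap]\label{thm:jac}
Let $c\in[0,1)$. Under Assumptions~\ref{as:field}--\ref{as:jac}, some algorithm achieves
$\|\hat\alpha-\alpha^*\|\le\epsilon$ with a total number of queries at most
\[
22\,\frac{\sigma^2}{\mu^2\epsilon^2}+C_c\Big(1+\frac{L_J^2}{L^2}\Big)\kappa^{23/\bar c}J .
\]
\end{theorem}

\noindent\emph{Implication:} Jacobian noise affects only a term that is logarithmic in
$1/\epsilon$. Doing without Jacobians multiplies the leading term by a power of $\kappa$. That
power becomes arbitrarily large as the permitted angle approaches $180^\circ$.

\begin{theorem}[The trap near a full reversal]\label{thm:wide}
Let $0<\bar c\le1/2$, $\kappa\ge C_c$ and $0<\epsilon\le D/(C_c\kappa)$. In some dimension
depending only on $c$ and $\kappa$, under the Gaussian oracle, every Jacobian-free algorithm
that achieves $\|\hat\alpha-\alpha^*\|\le\epsilon$ for all fields satisfying
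Assumption~\ref{as:field} uses
\[
T\ \ge\ C_c^{-1}\,\kappa^{p(c)}\,\frac{\sigma^2}{\mu^2\epsilon^2},
\qquad p(c)=\frac{\pi}{2\arccos c}-\frac1{\bar c}-4 .
\]
\end{theorem}

\subsection{Convergence Analysis}

\begin{theorem}[Jacobian-free upper bounds]\label{thm:upper}
Under Assumptions~\ref{as:field} and~\ref{as:res}, in every dimension, a Jacobian-free
algorithm achieves $\|H(\hat\alpha)\|\le\mu\epsilon/2$, and hence
$\|\hat\alpha-\alpha^*\|\le\epsilon$, with at most the following number of queries:
\begin{enumerate}
\item[(a)] $C_c\,\kappa^{13/\bar c}\,(J+N_0)$, if $0\le c<1$;
\item[(b)] $C_c\,\kappa^{\eta(c)}\,(\kappa J+N_0)$ with
$\eta(c)=C\,\dfrac{\ln\ln(1/c)}{\ln(1/c)}$, if $0<c\le1/4$.
\end{enumerate}
\end{theorem}

We have $p(c)\ge1/(2\bar c)$ when $\bar c\le1/100$. Theorems~\ref{thm:main} and~\ref{thm:wide}
together therefore give an exponent of at least $10^{-9}c^2/\bar c$ for every $c\in(0,1)$. For
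$c\ge1/2$, this matches part (a) up to a universal factor. Part (b) shows that the exponent
tends to zero at the right angle.

When $\mu=0$, the trap changes the power of $1/\epsilon$ itself.

\begin{corollary}[The rate $\epsilon^{-2}$ stops at the right angle]\label{cor}
Fix $L,D,\sigma>0$ and $c\in(0,1)$. Consider fields in $\cH(c,0,L)$ with a root of norm at most
$D$, under Assumption~\ref{as:res}. As $\epsilon\to0$, the worst-case number of Jacobian-free
queries needed for $\|H(\hat\alpha)\|\le\epsilon$ is $\Omega(\epsilon^{-2-c_1c^2})$. If
$c\le1/4$, it is $O(\epsilon^{-2-\eta(c)})$.
\end{corollary}

\section{Conclusion and Future Work}

Among the classes $\cH(c,\mu,L)$, Jacobian-free root finding avoids polynomial noise
amplification exactly when $c=0$. With noisy Jacobians it is avoided for every $c<1$. Bounded
update variance and a stable limit ODE thus do not protect a method from the conditioning of
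the problem.

These are worst-case results. The hard fields depend on $\epsilon$ and have curvature of order
$1/\epsilon$, so they say nothing about the asymptotics of one fixed smooth field. The constants
are not optimized, and Theorem~\ref{thm:main} is informative only for very large $\kappa$. We
have not determined how fast the exponent vanishes as $c\to0$: our bounds are of order $c^2$
and $\ln\ln(1/c)/\ln(1/c)$. Closing this gap, and finding the size of the trap under a bound on
curvature, are open problems.

\appendix

\section{Theoretical Setup}\label{app:setup}

\begin{lemma}\label{lem:basic}
Let $H\in\cH(c,\mu,L)$ with $\mu\ge0$, and let $\lambda\ge0$. Then
\[
|\Delta H+\lambda\Delta\alpha|\ge\rho(\lambda)|\Delta\alpha|,\qquad
\rho(\lambda)=\max\{\mu/2-\lambda,\ \bar c\lambda\}.
\]
If $\rho(\lambda)>0$, then $H+\lambda I$ is a bijection of $\R^d$.
\end{lemma}

\begin{proof}
By \eqref{eq:class} and Cauchy--Schwarz, $(1+c)|\Delta H|\ge\mu|\Delta\alpha|$, which gives the
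first bound. The second follows from
\[
|\Delta H+\lambda\Delta\alpha|^2\ge|\Delta H|^2-2c\lambda|\Delta H||\Delta\alpha|
+\lambda^2|\Delta\alpha|^2\ge(1-c^2)\lambda^2|\Delta\alpha|^2 .
\]
If $\rho(\lambda)>0$, the map is injective with closed image. The image is also open, by
invariance of domain.
\end{proof}

\paragraph{The classical baseline.}
Suppose that $\ip{H(\alpha)}{\alpha-\alpha^*}\ge\mu|\alpha-\alpha^*|^2$, as holds when $c=0$. Run
the Robbins--Monro iteration from $0$ with step $2/(\mu n)$ at time $t$, where $n=t+2\kappa^2$.
The step is at most $\mu/L^2$, so $e_t=\|\alpha_t-\alpha^*\|^2$ satisfies
$e_{t+1}\le(1-2/n)e_t+4\sigma^2/(\mu n)^2$. Multiplying by $n(n-1)$ and summing gives
$e_T\le4\sigma^2/(\mu^2T)+4\kappa^4D^2/T^2$. This is the first row of Table~\ref{tab}.

\section{Complete Proofs of Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:main} (Every Obtuse Angle)}

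\textbf{Goal:} Realize $n$ nested binary searches as a field in $\cH(c,\mu,L)$, and show that
their costs multiply under Gaussian noise.

\paragraph{Step 1: The fields.}
Set
\[
A=54/c,\qquad B=\lceil e^{128\pi A^2}\rceil,\qquad \Lambda=B^3,\qquad
n=\Big\lfloor\frac{\ln\kappa}{4\ln B}\Big\rfloor .
\]
Then $B\ge10^4A$, and $n\ge1$ for $\kappa\ge C_c$. The length, signal size and stiffness of
level $k$ are
\[
\ell_k=8\epsilon\Lambda^{-k},\qquad s_k=16B\mu\epsilon A^k,\qquad
\lambda_k=s_k/\ell_k=2B\mu(A\Lambda)^k .
\]
Fix the following smooth functions on $\R$.
\begin{itemize}
\item $\psi$ is nondecreasing and $32$-Lipschitz, with $\psi(t)=4\,\mathrm{sign}(t)$ for
$|t|\ge1/4$.
\item $\chi$ is $[0,1]$-valued and $4$-Lipschitz, with $\chi(0)=1$ and $\chi(t)=0$ for
$|t|\ge1/2$.
\item For $j\ge1$, $\beta_j$ is $[0,1]$-valued and $2^{j+2}$-Lipschitz. It equals $1$ for
$|t|\le1-2^{-j}$ and $0$ for $|t|\ge1-2^{-j-1}$.
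\end{itemize}

Coordinates are indexed by binary strings $v$ of length $|v|<n$, viewed as the nodes of a tree.
Thus $d=2^n-1\le\kappa$. Write $u_v=\alpha_v/\ell_{|v|}$, and let $v^j$ be the $j$-th ancestor of
$v$. An \emph{address} is a string $a=(a_0,\dots,a_{k-1})$ over $[B]=\{1,\dots,B\}$ with
$k\le n$. We write $a_{<i}$ for its prefix of length $i$. If $k<n$, its node $v(a)$ is the string
of its parities, and we abbreviate $u[a]=u_{v(a)}$. Call $a$ \emph{active} at $\alpha$ if
$|u[a_{<i}]-a_i|<1$ for all $i<k$. At any $\alpha$, each string of parities belongs to at most
one active address.

An instance is a labeling $r=(r_a)_{|a|<n}$ with $r_a\in[B]$. Define
\[
\pi_a=\prod_{i<|a|}\beta_{|a|-i}\big(u[a_{<i}]-a_i\big),\qquad
G_v=\sum_{a:\,v(a)=v}\pi_a\,\psi(u_v-r_a).
\]
The terms of $G_v$ have disjoint supports. So $|G_v|\le4$, and $G_v$ depends only on $u_v$ and
the ancestors of $v$, with
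\begin{equation}\label{eq:G}
0\le\partial G_v/\partial u_v\le32,\qquad |\partial G_v/\partial u_{v^j}|\le16\cdot2^j .
\end{equation}
Working upward from the leaves, where the empty product equals $1$, define the gates
$\gamma_v$ and the field $H=H^r$ by
\[
\gamma_v=\prod_{w\text{ child of }v}\chi(f_w)\,\chi(1-\gamma_w),\qquad
f_v=\frac{u_v}{B}+\gamma_vG_v,\qquad H_v=s_{|v|}f_v .
\]
This field is $C^\infty$, and $\gamma_v$ is a fixed function of the values $f_w$ at the
descendants of $v$. We need two facts.
\begin{enumerate}
\item[(P1)] If $\pi_a>0$, $b\in[B]$ and $|u[a]-b|\le1/2$, then $\pi_{(a,b)}=1$. Indeed,
$\beta_{j+1}=1$ on the support of $\beta_j$.
\item[(P2)] If $v=v(a)$, $\pi_a=1$, $\gamma_v>1/2$ and $|f_v|<1/2$, then $|u_v-r_a|<1/4$. Indeed,
$u_v\ge r_a+1/4$ would give $f_v\ge2$, and $u_v\le r_a-1/4$ would give $f_v\le-1$.
\end{enumerate}

\paragraph{Step 2: Membership in the class.}
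Take any two points. Changing $u_v$, then its ancestors, then the gate, we obtain from
\eqref{eq:G}
\[
\Delta f_v=m_v\Delta u_v+p_v+q_v,\qquad \tfrac1B\le m_v\le33,\qquad
|p_v|\le16\sum_{j\ge1}2^j|\Delta u_{v^j}|,\qquad |q_v|\le4|\Delta\gamma_v| .
\]
Let $U_k,F_k,Y_k,P_k$ be the Euclidean norms of $\Delta u,\Delta f,\Delta\gamma,p$ on level $k$. A
node has $2^j$ descendants at distance $j$, and
$|\Delta\gamma_v|\le4\sum_{w\text{ child}}(|\Delta f_w|+|\Delta\gamma_w|)$. Hence
\[
P_k\le16\sum_{j=1}^k3^jU_{k-j},\qquad Y_k\le6(F_{k+1}+Y_{k+1}),\qquad Y_{n-1}=0 .
\]
For $Y=(\sum_ks_k^2Y_k^2)^{1/2}$, the second inequality gives $Y\le(6/A)(|\Delta H|+Y)$. So the
gates contribute
\begin{equation}\label{eq:gate}
\Big(\sum_vs_{|v|}^2q_v^2\Big)^{1/2}\le\frac{24}{A-6}|\Delta H|\le\frac c2|\Delta H| .
\end{equation}
Put $Z_k=\sqrt{s_k\ell_k}\,U_k$. Then $|Z|^2\ge\lambda_0|\Delta\alpha|^2$. Since
$\sqrt{\Lambda/A}\ge100B$,
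\[
\sum_ks_k\ell_kP_kU_k\le16\sum_{j\ge1}\big(3\sqrt{A/\Lambda}\big)^j\,|Z|^2\le\frac{|Z|^2}{2B}.
\]
Combining this with \eqref{eq:gate} gives
\[
\ip{\Delta H}{\Delta\alpha}\ge\frac{|Z|^2}{2B}-\frac c2|\Delta H||\Delta\alpha|
\ge\mu|\Delta\alpha|^2-c|\Delta H||\Delta\alpha| .
\]
For the Lipschitz bound, note that $s_kU_{k-j}=\lambda_k\Lambda^{-j}\ell_{k-j}U_{k-j}$ and
$16\sum_{j\ge1}(3/\Lambda)^j\le1$. Therefore
$|\Delta H|\le34\lambda_{n-1}|\Delta\alpha|+|\Delta H|/2$. The Lipschitz constant is at most
\[
68\lambda_{n-1}=136B\mu(A\Lambda)^{n-1}\le\mu B^{4n}\le L .
\]

By Lemma~\ref{lem:basic} there is a unique root. At the root every $f_v$ is $0$, so every
$\gamma_v$ is $1$ and $|u_v|\le4B$. Thus
$|\alpha^*|\le32B\epsilon(\sum_k2^k\Lambda^{-2k})^{1/2}\le48B\epsilon\le D$. By (P2), the root
also satisfies $|u_\varnothing-r_\varnothing|<1/4$. Two instances with different top labels
$r_\varnothing$ therefore have roots more than $\ell_0/2=4\epsilon$ apart.

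\paragraph{Step 3: Stability of the ODE.}
Let $H^\circ_v=s_{|v|}(u_v/B+G_v)$ be the field with all gates open. It increases in $\alpha_v$
with slope at least $\lambda_{|v|}/B\ge2\mu$. Let $\Phi_v(\alpha)$ be the value of $\alpha_v$ at
which it vanishes, a smooth function of the ancestors of $v$. By \eqref{eq:G},
$|\partial\Phi_v/\partial\alpha_{v^j}|\le16B(2/\Lambda)^j$. So $\Phi$ is Lipschitz in $\ell_1$ with
constant $16B\sum_{j\ge1}(4/\Lambda)^j\le0.01$. Since $\Phi(\alpha^*)=\alpha^*$, the function
$V=|\alpha-\Phi(\alpha)|_1$ lies between $0.99$ and $1.01$ times $|\alpha-\alpha^*|_1$. Moreover,
$H_v^\circ$ has the sign of $\alpha_v-\Phi_v$, and $|H^\circ|_1\ge2\mu V$.

Summing $1-\gamma_v\le4\sum_{w\text{ child}}(|f_w|+1-\gamma_w)$ with weights $s_{|v|}$ gives
\[
|H-H^\circ|_1\le4\sum_vs_{|v|}(1-\gamma_v)\le\frac{16}{A-4}|H|_1\le0.32|H|_1 .
\]
Along the flow, for almost every $t$,
\[
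\dot V\le-|H^\circ|_1+|H-H^\circ|_1+0.01|H|_1\le-0.35|H|_1
\le-\tfrac{0.35}{1.32}|H^\circ|_1\le-\tfrac\mu2V .
\]
This proves (b).

\paragraph{Step 4: Weights on pairs of instances.}
Write $[i,j]$ for the closed interval between $i$ and $j$, in either order. Let $K_0$ be the
$B\times B$ matrix with entries $1/|i-j|$ and zero diagonal. Its row sums are at least $\ln B$,
so $\|K_0\|_\op\ge\ln B$. Put $K=K_0/\|K_0\|_\op$, and let $K^b$ keep only the entries of $K$ with
$b\in[i,j]$. For $i=b-p$ and $j=b+q$ with $p,q\ge0$ and $p+q\ge1$, we have
$1/(j-i)\le2/(p+q+1)$. The Hilbert matrix $(1/(p+q+1))_{p,q\ge0}$ has norm $\pi$. Adding the
transposed part gives
\begin{equation}\label{eq:hilbert}
\|K^b\|_\op\le4\pi/\ln B .
\end{equation}

A labeling $r$ with $m$ levels consists of $r_\varnothing$ and $B$ labelings $r^1,\dots,r^B$ with
$m-1$ levels. Define symmetric nonnegative matrices by $\Gamma_0=(1)$ and
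\[
\Gamma_m(r,r')=K(r_\varnothing,r'_\varnothing)
\prod_{b\in[r_\varnothing,r'_\varnothing]}\Gamma_{m-1}(r^b,r'^b)
\prod_{b\notin[r_\varnothing,r'_\varnothing]}\mathbf 1\{r^b=r'^b\}.
\]
The $(i,j)$ block of $\Gamma_m$ is $K(i,j)$ times a tensor product of identities and copies of
$\Gamma_{m-1}$. The norm of a block matrix is at most the norm of the matrix of its block norms.
By induction, $\|\Gamma_m\|_\op\le1$. Let $\zeta_K$ be a nonnegative unit vector fixed by $K$, and
put $\zeta_0=1$. Then $\zeta_m=\zeta_K\otimes\zeta_{m-1}^{\otimes B}$ is a nonnegative unit vector
fixed by $\Gamma_m$. Write $\Gamma=\Gamma_n$ and $\zeta=\zeta_n$.

Say that $(r,r')$ \emph{straddles} an address $a$ if $a_i\in[r_{a_{<i}},r'_{a_{<i}}]$ for all
$i<|a|$. Since $K$ has zero diagonal, the recursion shows:
\begin{enumerate}
\item[(P3)] If $\Gamma(r,r')>0$ and $|a|<n$, then $r_a\ne r'_a$ if and only if $(r,r')$ straddles
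$a$.
\end{enumerate}
For $|a|=n$, let $\Gamma^a$ keep only the entries of $\Gamma$ whose pair straddles $a$. Its $(i,j)$
block is $K^{a_0}(i,j)$ times a tensor product. The factor in position $a_0$ is the analogous
matrix for the address $(a_1,\dots,a_{n-1})$, and all other factors have norm at most $1$. By
\eqref{eq:hilbert} and induction,
\begin{equation}\label{eq:masked}
\|\Gamma^a\|_\op\le(4\pi/\ln B)^n .
\end{equation}

\paragraph{Step 5: A useful query must succeed at every level.}
We claim that if $\Gamma(r,r')>0$ and $H^r(\alpha)\ne H^{r'}(\alpha)$, then $(r,r')$ straddles some
address of length $n$ that is active at $\alpha$.

Let $v$ be a deepest node at which the two values of $f_v$ differ. The descendants of $v$ agree,
so $\gamma_v$ is the same in both instances. Hence $\gamma_v>0$ and the two values of $G_v$
differ. There is therefore an active address $a$ with $v(a)=v$, $\pi_a>0$ and
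$\psi(u_v-r_a)\ne\psi(u_v-r'_a)$. It follows that $r_a\ne r'_a$ and that $u_v$ is within $1/4$ of
$[r_a,r'_a]$. Let $b$ be an integer nearest to $u_v$. Then $b\in[r_a,r'_a]$, so $(a,b)$ is active
and, by (P3), straddled.

Suppose that $v$ is not a leaf, and let $w=v((a,b))$, a child of $v$. By (P1), $\pi_{(a,b)}=1$. As
$\gamma_v>0$, both instances have $|f_w|<1/2$ and $\gamma_w>1/2$. By (P2), $u_w$ is within $1/4$
of both integers $r_{(a,b)}$ and $r'_{(a,b)}$. But these differ by (P3), a contradiction. So $v$
is a leaf and $(a,b)$ has length $n$, which proves the claim.

Let $\Gamma^{(\alpha)}$ keep only the entries of $\Gamma$ with $H^r(\alpha)\ne H^{r'}(\alpha)$. At
most $2^n$ addresses of length $n$ are active at $\alpha$, and they do not depend on the instance.
By the claim, $\Gamma^{(\alpha)}$ is entrywise at most the sum of the corresponding $\Gamma^a$.
Thus \eqref{eq:masked} gives
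\begin{equation}\label{eq:query}
\|\Gamma^{(\alpha)}\|_\op\le(8\pi/\ln B)^n\qquad\text{for every }\alpha\in\R^d .
\end{equation}

\paragraph{Step 6: Progress per sample.}
Let $p^r_t$ be the density, under instance $r$, of the algorithm's random seed and its first $t$
answers. Define
\[
\Psi_t=\sum_{r,r'}\Gamma(r,r')\,\zeta(r)\zeta(r')\int\sqrt{p_t^rp_t^{r'}},\qquad\text{so that }\Psi_0=1 .
\]
Given this history, the next query $\alpha$ is determined. The affinity of the two Gaussian
answers is $\exp(-d|H^r(\alpha)-H^{r'}(\alpha)|^2/(8\sigma^2))$. The two values of each $f_v$ differ
by at most $8$, so one minus this affinity is at most $8(4A^2)^ns_0^2/\sigma^2$, and it is zero
when the fields agree at $\alpha$. For each history, apply \eqref{eq:query} to the vector
$(\zeta(r)\sqrt{p^r_t})_r$. Its squared norm integrates to $1$, so
\[
\Psi_t-\Psi_{t+1}\le\frac{8s_0^2}{\sigma^2}\Big(\frac{32\pi A^2}{\ln B}\Big)^n
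\le\frac{8s_0^2}{\sigma^2}\,4^{-n}.
\]
By Markov's inequality, a successful algorithm ends within $2\epsilon$ of the root with
probability at least $3/4$. If $\Gamma(r,r')>0$, the two roots are more than $4\epsilon$ apart. The
two final histories then have total variation distance at least $1/2$, and so affinity at most
$\sqrt3/2$. Hence $\Psi_T\le\sqrt3/2$, and
\[
T\ge\frac{4^n\sigma^2}{64s_0^2}=\frac{4^n}{2^{14}B^2}\,\frac{\sigma^2}{\mu^2\epsilon^2}.
\]
Finally, $\ln B\le1.2\cdot10^6/c^2$ gives
$4^n\ge\frac14\kappa^{\ln4/(4\ln B)}\ge\frac14\kappa^{c_1c^2}$. This proves (a). \qed

\subsection{Proof of Theorem~\ref{thm:wide} (Near a Full Reversal)}

\textbf{Goal:} Confine a linear system with a long Krylov chain to a ball, so that each link of
the chain must be read through the noise.

Let $\delta=\arccos c$, so that $\bar c=\sin\delta$. Rescaling $H$, $\mu$ and $\sigma$ together, we
may assume $L=20$. Put $\mu_0=\mu/(1-c)$, which is small when $\kappa\ge C_c$.

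\paragraph{Step 1: A long Krylov chain.}
Let $S=\{z\in\mathbb C:|z|\le1,\ |\arg z|\le\pi-\delta\}$, including $0$, and let
$k=\lfloor\frac13(2\mu_0)^{-\pi/(2\delta)}\rfloor$. Suppose that $q$ is a polynomial of degree at
most $k$ with $|q|\le1$ on $S$. Since $S$ contains the disk $|z-\frac12|\le\frac12$, Bernstein's
growth bound gives $|q|\le3^k$ on the unit disk. The map $z\mapsto(-z)^{\pi/(2\delta)}$ sends the
missing wedge to a half-disk. So, in the wedge, the circular arc has harmonic measure
$\frac4\pi\arctan\big((2\mu_0)^{\pi/(2\delta)}\big)$ at the point $-2\mu_0$. The two-constants
theorem now gives $\ln|q(-2\mu_0)|\le\frac{4\ln3}{3\pi}<\ln2$.

By compactness there is a finite set $S_0\subset S$ with $|q(-2\mu_0)|\le2\max_{S_0}|q|$ for all
$q$ of degree at most $k$. By Hahn--Banach, $q(-2\mu_0)=\sum_{z\in S_0}w_zq(z)$ for weights with
$\sum|w_z|\le2$. With $\nu_z=|w_z|/\sum|w_z|$, Cauchy--Schwarz gives
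$\sum\nu_z|q(z)|^2\ge|q(-2\mu_0)|^2/4$.

Let $M_0$ be multiplication by $z$ on $\mathbb C^{S_0}\cong\R^n$, a real normal matrix with
spectrum in $S$. Let $b_0=(\sqrt{\nu_z})_z$, a unit vector. Let $P_j$ be the orthogonal projection
onto the real span of $b_0,\dots,M_0^{j-1}b_0$, with $P_0=0$, and let $Q_j=I-P_j$. For
$y^*=(M_0+2\mu_0I)^{-1}b_0$ we have
\[
(M_0+2\mu_0I)Q_ky^*=b_0-(M_0+2\mu_0I)P_ky^*=q(M_0)b_0
\]
for a real polynomial $q$ of degree at most $k$ with $q(-2\mu_0)=1$. The right side has norm at
least $1/2$, and $\|M_0+2\mu_0I\|_\op\le2$. Hence
\begin{equation}\label{eq:tail}
|Q_ky^*|\ge1/4 .
\end{equation}

\paragraph{Step 2: Confinement.}
Let $U:\R^n\to\R^d$ be a uniformly random linear isometry. Put
\[
M=UM_0U^\top,\qquad b=16\epsilon\,Ub_0,\qquad r_0=\frac{16\epsilon}{\mu_0\bar c},\qquad
r_1=r_0(6/\mu_0)^{1/(2\bar c)} .
\]
Choose a smooth nondecreasing function $g$ that equals $\mu_0$ on $[0,r_0]$ and $6$ on
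$[r_1,\infty)$, with $rg'(r)/g(r)\le2\bar c/(1-\bar c)$. This is possible because the required
average logarithmic slope is $2\bar c$. Choose a smooth $[0,1]$-valued $\varphi$ that equals $1$ on
$[0,r_1]$ and $0$ on $[2r_1,\infty)$, with $r|\varphi'(r)|\le4$. Define
\[
H(\alpha)=\mu_0\alpha+H_0(\alpha),\qquad H_0(\alpha)=\varphi(|\alpha|)M\alpha+g(|\alpha|)\alpha-b .
\]

We check that $DH_0+\lambda I$ has smallest singular value at least $\bar c\lambda$ for all
$\lambda>0$. This holds for $M+\lambda I$, since $M$ is normal with spectrum in $S$. For
$0<r=|\alpha|\le r_1$, let $t=rg'(r)$ and let $\Pi$ be the projection onto the line through
$\alpha$. Then
\[
DH_0+\lambda I=M+\big(\lambda+g+\tfrac t2\big)I+\tfrac t2(2\Pi-I).
\]
The matrix $2\Pi-I$ is orthogonal, so the smallest singular value is at least
$\bar c(\lambda+g+t/2)-t/2\ge\bar c\lambda$. For $r\ge r_1$, $DH_0$ is within $5$ of $6I$ in
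operator norm, and the bound is clear. The same formulas show that $H$ is $20$-Lipschitz.

By Hadamard's global inverse theorem, $H_0+\lambda I$ is a diffeomorphism of $\R^d$. Its inverse is
$1/(\bar c\lambda)$-Lipschitz. Squaring the resulting inequality gives
\[
|\Delta H_0|^2+2\lambda\ip{\Delta H_0}{\Delta\alpha}+c^2\lambda^2|\Delta\alpha|^2\ge0
\qquad\text{for all }\lambda>0 .
\]
Optimizing over $\lambda$ yields $\ip{\Delta H_0}{\Delta\alpha}\ge-c|\Delta H_0||\Delta\alpha|$.
Since $|\Delta H_0|\le|\Delta H|+\mu_0|\Delta\alpha|$, the field $H$ satisfies \eqref{eq:class} with
constant $(1-c)\mu_0=\mu$. Its root is $\alpha^*=16\epsilon\,Uy^*$, because this point has norm at
most $r_0/2$ and so lies in the region where $H$ is affine. Also $r_0\le C_c\kappa\epsilon\le D$.

\paragraph{Step 3: Information moves slowly along the chain.}
We bound the error averaged over $U$, so we may fix the random seed. For $j\ge1$, let $I_j(t)$ be
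the mutual information between $U$ and the first $t$ answers, conditional on $UP_j$. Take
$d\ge2n$, and put $z_j(t)=8(I_j(t)+n)/d$ and $z_0(t)=1$. If $x$ is a function of the first $t$
answers with $|x|\le r$, then
\begin{equation}\label{eq:dv}
\E|Q_jU^\top x|^2\le r^2z_j(t).
\end{equation}
This is trivial for $j=0$. For $j\ge1$, given $UP_j$, the range of $UQ_j$ is a uniform subspace of
dimension $n'\le n$ in a space of dimension $d'\ge d/2$. Let $X$ be the squared length of the
projection of a fixed unit vector of that space onto this subspace. The product of $X$ with an
independent $\chi^2_{d'}$ variable is $\chi^2_{n'}$, so Jensen's inequality gives
$\E e^{d'X/4}\le2^{n'/2}$. The Donsker--Varadhan inequality, applied conditionally on $UP_j$, then
gives $\frac{d'}{4r^2}\E|Q_jU^\top x|^2\le I_j(t)+n$. This is \eqref{eq:dv}.

Let $\alpha_t$ be the $t$-th query and $x_t=\varphi(|\alpha_t|)\alpha_t$, so that $|x_t|\le2r_1$.
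Since $M_0P_{j-1}=P_jM_0P_{j-1}$, the mean of the answer is determined by $UP_j$ and the past,
except for the term $UM_0Q_{j-1}U^\top x_t$. The formula for the relative entropy of two Gaussians
gives
\[
I_j(t)-I_j(t-1)\le\frac{d}{2\sigma^2}\E|Q_{j-1}U^\top x_t|^2 .
\]
With $\omega=16r_1^2/\sigma^2$, \eqref{eq:dv} turns this into
$z_j(t)\le z_j(t-1)+\omega z_{j-1}(t-1)$. By induction,
\[
z_j(t)\le\binom tj\omega^j+\frac{8n}{d}(1+\omega)^t .
\]

\paragraph{Step 4: Conclusion.}
Take $d\ge8n(2e)^k$ and suppose that $\omega T\le k/(2e)$. Then $z_k(T)\le2^{1-k}$. Projecting the
output onto the ball of radius $r_0$ does not increase its error. After this projection,
\eqref{eq:tail} and \eqref{eq:dv} give
\[
\|\hat\alpha-\alpha^*\|\ge\|Q_kU^\top(\hat\alpha-\alpha^*)\|\ge4\epsilon-r_02^{(1-k)/2}>\epsilon .
\]
The last inequality holds for $\kappa\ge C_c$, because $k$ grows as a power of $1/\mu_0$. A
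successful algorithm therefore has
\[
T>\frac{k\sigma^2}{32e\,r_1^2}\ge C_c^{-1}\,
\mu_0^{-\frac{\pi}{2\delta}+\frac1{\bar c}+4}\,\frac{\sigma^2}{\mu_0^2\epsilon^2},
\]
which is the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:upper} (Jacobian-Free Upper Bounds)}

\textbf{Goal:} Track how the required sampling precision grows as the regularizer is removed.

An \emph{evaluation of accuracy $\nu$} at a possibly random point $x$ is a vector $\widehat H$ with
$\|\widehat H-H(x)\|\le\nu$. It costs $\lceil\sigma^2/\nu^2\rceil$ samples, or one if $\sigma=0$.
The \emph{load} of a sequence of evaluations is $\sum\nu_i^{-2}$.

A \emph{$\lambda$-halver of cost $(Q,W)$} takes a number $\tau>0$ and random vectors $w,x$ with
$\|H(x)+\lambda x-w\|\le2\tau$. It returns $x'$ with $\|H(x')+\lambda x'-w\|\le\tau$, using at most
$Q$ evaluations of load at most $W/\tau^2$. Calling it $j$ times reduces a residual bound from
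$2^j\tau$ to $\tau$, with at most $jQ$ evaluations and load at most $2W/\tau^2$.

\begin{lemma}[Base case and short steps]\label{lem:short}
For $\lambda\ge4L$ there is a $\lambda$-halver of cost $(1,9)$, and it satisfies
$\|x'-x\|\le\tau/L$. If $0\le\lambda<\lambda'$ and $\lambda'-\lambda\le\rho(\lambda')/4$, then a
$\lambda'$-halver of cost $(Q,W)$ yields a $\lambda$-halver of cost $(3Q,21W)$.
\end{lemma}

\begin{proof}
For the base case, take $x'=(w-\widehat H)/\lambda$ with accuracy $\tau/3$. Then
$\|x'-x\|\le7\tau/(3\lambda)$. The new residual is $H(x')-\widehat H$, whose norm is at most
$7\tau/12+\tau/3<\tau$.

For the step, let $G(y)=H(y)+\lambda y-w$ and $G'(y)=G(y)+(\lambda'-\lambda)(y-x)$. Then
$G'(x)=G(x)$. Three calls to the $\lambda'$-halver give $y$ with $\|G'(y)\|\le\tau/4$, at load
$(1+4+16)W/\tau^2$. By Lemma~\ref{lem:basic},
$(\lambda'-\lambda)\|y-x\|\le\frac14(2\tau+\tau/4)$. So $\|G(y)\|\le13\tau/16$.
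\end{proof}

\begin{lemma}[Long steps]\label{lem:long}
Let $\lambda>0$, and let $m\ge1$ be an integer with $8c^22^m\le1$. A $2^m\lambda$-halver of cost
$(Q,W)$, with $Q\ge1$, yields a $\lambda$-halver of cost $\big(Cm^22^mQ,\ Cm^3(W+2^m)\big)$.
\end{lemma}

\begin{proof}
Note that $c\le1/4$ and $\bar c\ge1/2$. Put $\lambda_i=2^i\lambda$ and $r=\tau/(3m+1)$.

\textbf{Step 1: Reducing the distance to a root.} Fix $i<m$, and let
$G(y)=H(y)+\lambda_iy-w_i$ have root $p$. By \eqref{eq:class} and Young's inequality,
\begin{equation}\label{eq:semi}
\ip{\Delta G}{\Delta y}\ge(1-c)\lambda_i|\Delta y|^2-c|\Delta G||\Delta y|
\ge\frac{\lambda_i}2|\Delta y|^2-\frac{c^2}{\lambda_i}|\Delta G|^2 .
\end{equation}
Let $\omega=\lambda_m-\lambda_i$ and $q=\lambda_i/\omega\in[2^{i-m},1]$, so that $c^2/q\le1/8$.
Suppose that $\|x-p\|\le\delta$. Use the given halver to find $y$ such that $g=G(y)/\omega$ and
$e=g+y-x$ satisfy $\|e\|\le\sqrt q\,\delta/3$. This is a $\lambda_m$-regularized problem with
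residual target $\lambda_i\delta/(3\sqrt q)$. By \eqref{eq:semi},
$-2\ip{g}{y-p}\le-q|y-p|^2+|g|^2/4$. Also $|g|^2\le2|e|^2+2|x-y|^2$. Therefore
\begin{align*}
|x-g-p|^2&=|x-p|^2-2\ip{g}{y-p}+|e|^2-|x-y|^2\\
&\le|x-p|^2-q|y-p|^2-\tfrac12|x-y|^2+\tfrac32|e|^2
\ \le\ (1-q/3)|x-p|^2+\tfrac32|e|^2 .
\end{align*}
Thus $\|x-g-p\|\le(1-q/12)\delta$. Evaluate $H(y)$ with accuracy $\lambda_i\delta/24$ to obtain an
estimate $\hat g$ of $g$. Then $x^+=x-\hat g$ satisfies $\|x^+-p\|\le(1-q/24)\delta$.

This iteration has load at most $(18qW+576)/(\lambda_i\delta)^2$. Repeat it, shrinking $\delta$ by
the factor $1-q/24$ each time, while $\delta>r/\lambda_i$. The loads form a geometric series with
sum at most
\[
\frac{24}{q}\cdot\frac{18qW+576}{r^2}\le\frac{C(W+2^m)}{r^2}.
\]

\textbf{Step 2: Recursive regularization.} Let $x_0$ be the input and $G_0(y)=H(y)+\lambda y-w$.
For $i=0,\dots,m-1$, let $p_i$ be the root of $G_i$. Apply Step~1 from $x_i$ to obtain $x_{i+1}$
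with $\|x_{i+1}-p_i\|\le r/\lambda_i$, and set $G_{i+1}(y)=G_i(y)+\lambda_i(y-x_{i+1})$. By
Lemma~\ref{lem:basic},
\[
\|x_0-p_0\|\le4\tau/\lambda,\qquad \|p_{i+1}-p_i\|\le r/\lambda_i,\qquad
\|x_{i+1}-p_{i+1}\|\le4r/\lambda_{i+1}.
\]
The first and third bounds supply the initial values of $\delta$. Finally, use the given halver to
find $y$ with $\|G_m(y)\|\le r$, so that $\|y-p_m\|\le2r/\lambda_m$. Then
\[
\|y-x_{i+1}\|\le\frac{2r}{\lambda_m}+\sum_{j=i}^{m-1}\frac r{\lambda_j}+\frac r{\lambda_i}
=\frac{3r}{\lambda_i}.
\]
Hence $\|G_0(y)\|\le r+3mr=\tau$. The total load is at most
$Cm(W+2^m)/r^2\le Cm^3(W+2^m)/\tau^2$.

\textbf{Step 3: Counting evaluations.} There are at most $Cm2^m$ iterations of Step~1 in all. Start
every inner solve at $x_0$. All the centers $x$ and $x_i$ are within $10\tau/\lambda$ of $x_0$ in
the norm $\|\cdot\|$. So each inner solve has initial residual at most $(2+10\cdot2^m)\tau$, and its
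target is at least $r/3$. It therefore takes at most $Cm$ calls to the given halver.
\end{proof}

\paragraph{Proof of the theorem.}
The sequence $\lambda^{(j)}$ of Algorithm~\ref{alg} satisfies the hypothesis of
Lemma~\ref{lem:short}, and it reaches $4L$ within $2+(4/\bar c)\ln(40\kappa)$ steps. So there is a
$0$-halver with
\begin{equation}\label{eq:QW}
Q\le C_c\kappa^{5/\bar c},\qquad W\le C_c\kappa^{13/\bar c}.
\end{equation}
Start at $0$, where $|H(0)|\le LD$. Then $J$ calls reach $\tau=\mu\epsilon/2$ with at most
$JQ+2W\sigma^2/\tau^2$ samples. This proves (a).

For (b), let $m=\lfloor\log_2(1/(8c^2))\rfloor\ge1$ and $0<\lambda\le L$. Apply
Lemma~\ref{lem:long} a total of $\lceil\log_2(4L/\lambda)/m\rceil$ times, starting from the base
case. Each application multiplies $W+2^m$ by at most $Cm^3$ and $Q$ by at most $Cm^22^m$. Since
$\log_2(Cm^3)/m\le\eta(c)$ for a suitable constant in $\eta$, we obtain a $\lambda$-halver with
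\begin{equation}\label{eq:QW2}
Q\le C_c(L/\lambda)^{1+\eta(c)},\qquad W\le C_c(L/\lambda)^{\eta(c)} .
\end{equation}
Take $\lambda=\mu/10$, pass to $0$ by one short step, and conclude as in (a). \qed

\subsection{Proof of Theorem~\ref{thm:jac} (Noisy Jacobians)}

\textbf{Goal:} Sample the residual at one point per epoch, and obtain all other values from
Jacobians.

Suppose that $\|H(x_0)\|\le2\tau$. Take an evaluation $\widehat H_0$ at $x_0$ with accuracy
$\tau/2$, and put $w=H(x_0)-\widehat H_0$. Then $\|H(x_0)-w\|\le4\tau$. Three calls to the
$0$-halver of \eqref{eq:QW} give $x'$ with $\|H(x')-w\|\le\tau/2$, and so $\|H(x')\|\le\tau$.

The vector $w$ is unknown, but Algorithm~\ref{alg} needs only estimates of
\[
H(x)-w=\widehat H_0+\int_0^1DH\big(x_0+t(x-x_0)\big)(x-x_0)\,dt .
\]
The average of $N$ Jacobian samples, at independent uniform values of $t$, estimates the integral
with accuracy $L_J\|x-x_0\|/\sqrt N$. Every query point is reached from $x_0$ by at most $3Q$ base
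steps, each with target at most $2\tau$. By Lemma~\ref{lem:short} and induction over the queries,
$\|x-x_0\|\le6Q\tau/L$. The three calls have load at most $8W/\tau^2$. So the epoch uses at most
$3Q+288Q^2WL_J^2/L^2$ Jacobian samples and at most $1+4\sigma^2/\tau^2$ residual samples.

Run $J$ epochs, halving $\tau$ each time and ending at $\tau=\mu\epsilon/2$. The residual samples
total at most $J+\frac{64}3N_0$. The bound on the Jacobian samples follows from \eqref{eq:QW}. \qed

\subsection{Proof of Corollary~\ref{cor} (The Case $\mu=0$)}

For the lower bound, apply Theorem~\ref{thm:main} with accuracy $\epsilon'=D/C_c$ and
$\mu=2\epsilon/\epsilon'$. Its fields lie in $\cH(c,0,L)$. By Lemma~\ref{lem:basic},
$\|H(\hat\alpha)\|\le\epsilon$ implies $\|\hat\alpha-\alpha^*\|\le\epsilon'$.Since $\kappa=LD/(2C_c\epsilon)$, for small $\epsilon$ we get
$T\ge C_c^{-1}(LD/\epsilon)^{c_1c^2}\sigma^2/\epsilon^2$.

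For the upper bound, note that \eqref{eq:QW2} does not use $\mu>0$. Take $\lambda=\epsilon/(6D)$,
and find $\hat\alpha$ with $\|H(\hat\alpha)+\lambda\hat\alpha\|\le\lambda D$. At a root $\alpha^*$ of
$H$ with $|\alpha^*|\le D$, the regularized residual is also at most $\lambda D$. So
Lemma~\ref{lem:basic} gives $\|\hat\alpha-\alpha^*\|\le4D$, and hence
$\|H(\hat\alpha)\|\le6\lambda D=\epsilon$. For small $\epsilon$, the number of samples is at most
\[
C_c\Big(\frac{LD}\epsilon\Big)^{\eta(c)}
\Big(\frac{LD}\epsilon\ln\frac{LD}\epsilon+\frac{\sigma^2}{\epsilon^2}\Big),
\]
which is $O(\epsilon^{-2-\eta(c)})$. \qed

\end{document}
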